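# Newton's method along logarithmic barrier trajectories of analytic programs without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real analytic program and a convergent trajectory of nondegenerate stationary points of its logarithmic barrier function. No constraint qualification is assumed, and the multipliers may diverge. We count the reductions of the barrier parameter needed to reach $\varepsilon$ when each primal-dual point must lie in a ball about the next one, for a freely chosen norm, on which a Newton step divides the error by at least three. This count is bounded, of exact order $\log(1/\varepsilon)$, or of exact order $\varepsilon^{-\gamma}$ with $\gamma>0$ rational. It is $O(\log(1/\varepsilon))$ if and only if, in fixed orthogonal coordinates, the primal-dual system has a nonsingular weighted homogeneous principal part. For trajectories of minimizers, we also prove that self-concordance on Dikin ellipsoids of fixed radius is equivalent to the existence of a nondegenerate weighted homogeneous model of the program.

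**Keywords.** Logarithmic barrier, Newton's method, degenerate problems, self-concordance.

**Mathematics Subject Classification.** 90C30, 90C51, 65H20.

## Introduction

This paper determines when Newton's method can follow a barrier trajectory of a degenerate analytic program at a linear rate, in a sense made precise below. The program is

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad 1\le i\le m,\qquad x\in\mathbb R^n, \tag{1}$$

and its barrier function is

$$\phi(r,x)=f(x)-r\sum_{i=1}^m\log(-g_i(x)). \tag{2}$$

Under linear independence of the active gradients, strict complementarity and second order sufficiency, Fiacco and McCormick [7] obtained a trajectory $x(r)$ that is differentiable at $r=0$. El Afia, Benchakroun, Dussault and El Yassini [6] observed that differentiability can survive when the set $\Lambda^*$ of Karush-Kuhn-Tucker multipliers is empty. They gave sufficient conditions for it, with robust algorithms for degenerate problems as a goal.

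An algorithm must also compute the trajectory, and Example 0.1 shows that smoothness of $x(r)$ does not determine the cost of doing so. We show that the deciding property is a scaling symmetry. The standing hypotheses are the following.

**H₁:** $f$ and the $g_i$ are real analytic near the closure of an open ball $X$ centered at $x^*$.

**H₂:** $x(r)$, $0<r\le\bar r$, is a continuous curve in $\Omega=\{x\in X: g(x)<0\}$ that tends to $x^*$ as $r\to0$. Along it, $\nabla_x\phi=0$ and $\nabla_x^2\phi$ is nonsingular.

No regularity is assumed at $x^*$, which need not be an isolated solution. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\mathbb B$ for the closed unit ball. For a vector $w$ we put $r^w=\operatorname{diag}(r^{w_j})$. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

### 0.1. Primal-dual formulation

Let $z=(x,\lambda)\in U=X\times\mathbb R^m$ and $\nu=n+m$. With $\lambda_i(r)=-r/g_i(x(r))$, the curve $z(r)=(x(r),\lambda(r))$ solves

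$$F(z)=rb,\qquad F(x,\lambda)=\begin{pmatrix}\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\\ (-\lambda_ig_i(x))_{1\le i\le m}\end{pmatrix},\qquad b=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix}. \tag{3}$$

The Jacobian $J(r)=DF(z(r))$ is nonsingular, since eliminating its $\lambda$ block leaves $\nabla_x^2\phi$. The Newton map is $N_r(z)=z-DF(z)^{-1}(F(z)-rb)$.

**Definition 0.1.** A *Newton ball* at $r$ is a set $\{z:\|z-z(r)\|\le1\}\subset U$, where $\|\cdot\|$ is any norm on $\mathbb R^\nu$, on which $DF$ is nonsingular and

$$\|N_r(z)-z(r)\|\le\tfrac13\|z-z(r)\|.$$

A reduction from $r$ to $r'\in\,]0,r[$ is *admissible* if $z(r)$ lies in a Newton ball at $r'$. We denote by $K(\varepsilon)$ the least number of admissible reductions that lead from $\bar r$ to a value at most $\varepsilon$.

Thus each subproblem must start in a region of fast Newton convergence. The norm may change at every reduction and may be arbitrarily ill conditioned, so a large value of $K$ cannot be blamed on poor scaling.

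Under **H₁** and **H₂**, Theorem 2.1 shows that only three behaviors occur.

| Asymptotic form of system (3) | $K(\varepsilon)$ |
|---|---|
| $z(r)$ tends to a nonsingular solution, as in [7] | bounded |
| it does not, but $F$ has a nonsingular weighted homogeneous principal part | $\asymp\log(1/\varepsilon)$ |
| every other case | $\asymp\varepsilon^{-\gamma}$, $\gamma>0$ rational |

### 0.2. Primal formulation

Put $\psi_r=\phi(r,\cdot)/r$ and $H(r)=\nabla^2\psi_r(x(r))$. For this formulation we add a hypothesis.

**H₃:** $H(r)$ is positive definite.

The local norm and the Dikin ellipsoids are

$$\|h\|_r=(h^TH(r)h)^{1/2},\qquad \mathcal E_r(\beta)=\{x:\|x-x(r)\|_r\le\beta\}.$$

For self-concordant functions, Newton's method converges quadratically on Dikin ellipsoids of fixed radius [16]. Under **H₁**–**H₃**, Theorem 2.2 proves the converse and identifies all programs, convex or not, with this property. They are the higher order perturbations of weighted homogeneous programs whose barrier function has a nondegenerate minimizer.

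**Example 0.1.** Let $p\ge5$ be odd, and consider

$$\min x_1\quad\text{s.t.}\quad (x_2-\alpha x_1^2)^2-x_1^p\le0 .$$

The origin is the only solution and $\Lambda^*=\emptyset$. For every $\alpha$ the trajectory is polynomial:

$$x(r)=(pr,\ \alpha p^2r^2),\qquad \lambda(r)=p^{-p}r^{1-p}.$$

Appendix A2 shows that $K(\varepsilon)\asymp\log(1/\varepsilon)$ if $\alpha=0$, whereas $K(\varepsilon)\asymp\varepsilon^{-(p-4)/2}$ if $\alpha\ne0$. In the second case, every method that moves along feasible segments needs at least $c\,\varepsilon^{-(p-4)/4}$ of them to reach $f\le\varepsilon$. □

Earlier local analyses give sufficient conditions for fast convergence. Wright [20] studies the Newton region of the barrier function under the classical hypotheses, and Wright and Orban [21] study its minimizers under the Mangasarian-Fromovitz condition. Without constraint qualifications, Hinder and Ye [9] bound the work needed to reach an approximate Fritz John point. Basu and Mohammad-Nezhad [1] show that bounded trajectories of polynomial programs become analytic after a power reparametrization. Such expansions underlie the extrapolation methods of [12, 14, 15], whose steps are not restricted by Definition 0.1.

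It is a familiar idea that a suitable scaling *suffices* to remove a singularity. It appears for penalty methods in [2, 5, 6], for singular equations in [8, 17], and in polyhedral homotopies [10]. Bounding the number of continuation steps by an integral is also standard [18]. The contributions here, which are new to our knowledge, are the *necessity* of a scaling by powers of $r$ along fixed axes, and the exact order of $K$ when no such scaling exists.

Section 1 collects three preliminary lemmas. Section 2 proves the two theorems and their consequences, and Section 3 concludes. Appendix A1 proves the lemmas of Section 2.1, and Appendix A2 treats Example 0.1.

## 1. Preliminary results

We call a set or a map *definable* if it is globally subanalytic. We use the following facts [3, 4].

- Semialgebraic sets are definable, and so are the restrictions to $X$ of the functions in **H₁** and of their derivatives.
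- Sets described by first order formulas in definable sets are definable, and so are their connected components.
- A definable family of nonempty sets has a definable selection.
- Given finitely many definable functions of $r>0$, there is an integer $q$ such that, near $0$, they are convergent Laurent series in $s=r^{1/q}$ with finitely many negative powers.

The graph of $z(\cdot)$ is open and closed in

$$\{(r,z)\in\,]0,\bar r]\times U: F(z)=rb,\ \det DF(z)\ne0\},$$

so it is definable. In particular $g_i(x(r))\sim-c_ir^{d_i}$, with $c_i>0$ and $d_i\ge0$ rational. Stationarity gives

$$\frac{d}{dr}f(x(r))=r\sum_i\frac{d}{dr}\log(-g_i(x(r)))\longrightarrow\sum_id_i. \tag{4}$$

**Lemma 1.1.** *Let $G(x,\lambda)$ be polynomial in $\lambda$, with coefficients analytic in $X$. Let $z(s)$, $A(s)$, $C(s)$, $e(s)$ be vectors and matrices of convergent Laurent series as above. Suppose that the $x$ part of $z(s)$ tends to $x^*$, and that $z(s)+A(s)v\in U$ for small $s>0$ and all $v$ in a fixed neighborhood of $0$. Then, unless it vanishes identically,*

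$$C(s)\,G(z(s)+A(s)v)+e(s)=s^{-a}\Theta(s,v),$$

*where $a\in\mathbb Z$, $\Theta$ is analytic near $(0,0)$ and $\Theta(0,\cdot)\not\equiv0$. If the left side stays bounded as $s\to0$ for each small $v$, it is analytic near $(0,0)$.*

*Proof.* Since $X$ is bounded, so are the rows of $A(s)$ that correspond to $x$. The $x$ part of $z(s)+A(s)v$ is therefore analytic in $(s,v)$, and it equals $x^*$ at the origin. Since $G$ is polynomial in $\lambda$, multiplication by a power of $s$ makes the left side analytic. Factor out the largest power of $s$ that divides the result. For the last assertion, a point $v$ with $\Theta(0,v)\ne0$ shows that $a\le0$. □

The next lemma produces the weights. A definable family of ellipsoids may rotate quickly, but its intersections over the intervals $[\sigma r,r]$ have essentially fixed axes. The proof uses a filtration by order of growth, as Levelt [13] does for differential equations.

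**Lemma 1.2.** *Let $0<\sigma<1$.*

(i) *If $B(r)$ is a definable family of nonsingular matrices, there are an orthogonal matrix $Q$ and a rational vector $w$ such that*

$$\max_{\sigma r\le\rho\le r}|B(\rho)h|\asymp|r^{-w}Q^Th|,$$

*uniformly for $h\ne0$ and small $r$.*

(ii) *If $\zeta$ is a definable function and $\zeta(r)-\zeta(\sigma r)=O(r^a)$, then $\zeta(r)=c+O(r^a)$ and $r\zeta'(r)=O(r^a)$, where $c$ is the constant term of its expansion.*

*Proof.* (i) The subspaces $V_a=\{h:B(r)h=O(r^{-a})\}$ form a finite chain from $\{0\}$ to the whole space. Choose an orthonormal basis $(q_j)$ adapted to this chain, and let $Q$ have these columns. Write

$$B(r)q_j=r^{-w_j}(b_j+o(1)),\qquad b_j\ne0.$$

Then $V_a$ is spanned by the $q_j$ with $w_j\le a$.

The vectors $b_j$ that share a weight $a$ are linearly independent. Otherwise a nonzero combination of the corresponding $q_j$ would lie in some $V_{a'}$ with $a'<a$.

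Uniformly for $\tau\in[\sigma,1]$ and $|u|\le1$,

$$B(\tau r)Qr^wu\longrightarrow\sum_j\tau^{-w_j}u_jb_j .$$

Distinct powers of $\tau$ are linearly independent functions, so the limit vanishes for all $\tau$ only if $u=0$. The maximum of its length over $\tau$ is thus a norm in $u$, which proves (i).

(ii) If $\zeta=\sum c_kr^k$, then $\zeta(r)-\zeta(\sigma r)=\sum c_k(1-\sigma^k)r^k$. Hence $c_k=0$ for every nonzero exponent $k<a$. □

The last lemma concerns the continuous Newton method [19].

**Lemma 1.3.** *Let $G$ be analytic near the closed unit ball of a norm $\|\cdot\|$. Suppose that on this ball $DG$ is nonsingular and $N(h)=h-DG(h)^{-1}G(h)$ satisfies $\|N(h)\|\le\frac13\|h\|$. If $\|h(0)\|<1$, the solution of $\dot h=-h+N(h)$ exists for all $t\ge0$, and*

$$\|h(t)\|\le e^{-2t/3}\|h(0)\|,\qquad G(h(t))=e^{-t}G(h(0)).$$

*Proof.* While the solution is in the ball,

$$e^t\|h(t)\|\le\|h(0)\|+\tfrac13\int_0^te^\tau\|h(\tau)\|\,d\tau.$$

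Gronwall's inequality gives the first estimate, so the solution never leaves the ball. Moreover $\frac{d}{dt}G(h)=-G(h)$. □

## 2. Newton's method along the trajectories

### 2.1. Analysis of the admissible reductions

For a nonsingular matrix $A$, put

$$F_{r,A}(v)=A^{-1}J(r)^{-1}\big(F(z(r)+Av)-rb\big).$$

Then $F_{r,A}(0)=0$ and $DF_{r,A}(0)=I$. We say that $A$ is *flat* at $r$ if

$$z(r)+A\mathbb B\subset U\quad\text{and}\quad|DF_{r,A}(v)-I|\le\tfrac17\ \text{ for all } v\in\mathbb B. \tag{5}$$

Note that $z'(r)=J(r)^{-1}b\ne0$, and define

$$\delta(r)=\sup\Big\{\frac1{r\,|A^{-1}z'(r)|}: A\text{ is flat at }r\Big\}\in\,]0,\infty].$$

Small multiples of $I$ show that $\delta$ is bounded away from zero on compact subsets of $]0,\bar r]$. The next two lemmas, proved in Appendix A1, identify $\delta$ with the largest relative reduction, up to constants.

**Lemma 2.1.**

(i) *If $A$ is flat at $r$, then $z(r)+A\mathbb B$ is a Newton ball at $r$. For $\rho\in\,]0,\bar r]$,*

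$$|A^{-1}(z(\rho)-z(r))|\le\tfrac76|\rho-r|\,|A^{-1}z'(r)|$$

*whenever the right side is at most $1$.*

(ii) *A reduction from $r$ to $r'$ is admissible if $r-r'<\frac67r'\delta(r')$.*

(iii) *If $\delta(r)>2$ for some $r$, then $z(\rho)$ converges, as $\rho\to0$, to a point where $DF$ is nonsingular.*

**Lemma 2.2.** *There are $r_1,C>0$ such that every admissible reduction from $r$ to $r'\le r_1$ satisfies $r-r'\le Cr'\delta(r')$.*

### 2.2. The three regimes of the primal-dual system

**Definition 2.1.** System (3) is *weighted regular* along the trajectory if there are orthogonal matrices $P,Q$, vectors $c,u^*\in\mathbb R^\nu$ and weights $w,w'\in\mathbb Q^\nu$ with the following properties:

(1) $z(r)=c+Qr^wu(r)$, where $u(r)\to u^*$;

(2) the maps $F_r(u)=r^{-w'}P^TF(c+Qr^wu)$ are defined on a fixed neighborhood of $u^*$ and converge uniformly there to a map $F_0$;

(3) $DF_0(u^*)$ is nonsingular.

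By Lemma 1.1, $F_r(u)$ is then analytic in $(r^{1/q},u)$ near $(0,u^*)$ for some $q$, so all its derivatives in $u$ converge. The limit is weighted homogeneous: $F_0(\tau^wu)=\tau^{w'}F_0(u)$ for $\tau$ near $1$. Negative weights account for diverging multipliers.

**Theorem 2.1.** *Under **H₁** and **H₂**, exactly one of the following holds as $\varepsilon\to0$.*

(i) *$z(r)$ converges to a point where $DF$ is nonsingular, and $K(\varepsilon)$ is bounded.*

(ii) *$z(r)$ does not converge to such a point, the system is weighted regular, and $K(\varepsilon)\asymp\log(1/\varepsilon)$.*

(iii) *The system is not weighted regular, and $K(\varepsilon)\asymp\varepsilon^{-\gamma}$ for a rational $\gamma>0$.*

*In cases* (i) *and* (ii), *one Newton step per reduction suffices. More precisely, there are $\sigma<1$ and $r_0>0$ such that the iteration*

$$r_{k+1}=\sigma r_k,\qquad z_{k+1}=N_{r_{k+1}}(z_k),\qquad z_0=z(r_0),$$

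*is well defined, with $z_k$ in a Newton ball at $r_{k+1}$ for every $k$.*

*Proof.* **Step 1: the count.** Suppose that $z(r)$ tends to a point where $DF$ is nonsingular. The system is then weighted regular with zero weights. A fixed multiple of $I$ is flat at all small $r$, so every reduction between two small values is admissible. With Lemma 2.1(ii), this shows that $K$ is bounded.

Otherwise $\delta\le2$, by Lemma 2.1(iii). Since $\delta$ is definable and positive, $\delta(r)\asymp r^\gamma$ on $]0,\bar r]$ for a rational $\gamma\ge0$. We claim that

$$K(\varepsilon)\asymp\int_\varepsilon^{\bar r}\rho^{-1-\gamma}\,d\rho. \tag{6}$$

By Lemma 2.2, an admissible reduction that ends at $r'\le r_1$ covers a part of the integral of size at most $(r-r')(r')^{-1-\gamma}=O(1)$. Such reductions must cover $[\varepsilon,r_1]$, which gives the lower bound. For a small constant $c_0$, the reduction $r'=r-c_0r^{1+\gamma}$ is admissible by Lemma 2.1(ii) and covers at least $c_0$. This gives the upper bound.

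It remains to show that $\delta$ is bounded away from zero if and only if the system is weighted regular.

**Step 2: sufficiency.** Suppose that the system is weighted regular. For a small fixed $\eta$, the matrix $A=\eta Qr^w$ is flat at all small $r$, because

$$DF_{r,A}(v)=DF_r(u(r))^{-1}DF_r(u(r)+\eta v).$$

The function $u(r)$ is definable and bounded, so $ru'(r)\to0$. Therefore

$$rA^{-1}z'(r)=\eta^{-1}\big(\operatorname{diag}(w)u(r)+ru'(r)\big)$$

is bounded, and $\delta$ is bounded away from zero.

For the iteration, write $z_k=c+Qr_k^wu_k$ and suppose that $|u_k-u(r_k)|\le\eta/3$. In the coordinates attached to $r_{k+1}$, the same point is $\sigma^{-w}u_k$. If $\sigma$ is close to $1$ and $r_0$ is small, this lies within $\eta$ of $u(r_{k+1})$, hence in a Newton ball. One step then gives $|u_{k+1}-u(r_{k+1})|\le\eta/3$.

**Step 3: necessity.** Suppose that $\delta$ is bounded away from zero. Select definably a matrix $A(r)$, flat at $r$, such that $r|A(r)^{-1}z'(r)|$ is bounded. By Lemma 2.1(i), there is $\sigma<1$ such that

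$$|A(\rho)^{-1}(z(\rho')-z(\rho))|\le\tfrac12\qquad\text{for all }\rho,\rho'\in[\sigma r,r]. \tag{7}$$

For small $r$, define one norm on the variables and one on the equations:

$$\|h\|^\circ_r=\max_{\sigma r\le\rho\le r}|A(\rho)^{-1}h|,\qquad \|y\|^\bullet_r=\max_{\sigma r\le\rho\le r}|A(\rho)^{-1}J(\rho)^{-1}y|.$$

Lemma 1.2(i) gives $P,Q,w,w'$ with

$$\|h\|^\circ_r\asymp|r^{-w}Q^Th|,\qquad\|y\|_r^\bullet\asymp|r^{-w'}P^Ty|. \tag{8}$$

By (7), $\|z(r)-z(\sigma r)\|_r^\circ\le1$. Apply Lemma 1.2(ii) to each component of $Q^Tz(r)$. We obtain $z(r)=c+Qr^wu(r)$, where both $u(r)$ and $r^{-w}Q^Trz'(r)$ are bounded. Being definable, $u(r)$ has a limit $u^*$.

Now let $\|z-z(r)\|_r^\circ\le\frac12$. By (7), $z$ lies in $z(\rho)+A(\rho)\mathbb B$ for every $\rho\in[\sigma r,r]$. Hence $z\in U$ and, by (5),

$$\tfrac67|A(\rho)^{-1}h|\le|A(\rho)^{-1}J(\rho)^{-1}DF(z)h|\le\tfrac87|A(\rho)^{-1}h|.$$

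Taking maxima over $\rho$ gives

$$\tfrac67\|h\|^\circ_r\le\|DF(z)h\|^\bullet_r\le\tfrac87\|h\|_r^\circ .$$

By (8), the matrices $DF_r(u)$ and their inverses are therefore uniformly bounded on a fixed ball about $u^*$. Since $F(z(r))=rb=J(r)\,rz'(r)$, the vector

$$F_r(u(r))=DF_r(u(r))\,r^{-w}Q^Trz'(r)$$

is also bounded. Thus $F_r$ is uniformly bounded on that ball. By Lemma 1.1 it converges near $u^*$, together with its derivatives, to a map $F_0$. The bound on the inverses shows that $DF_0(u^*)$ is nonsingular. □

**Remark 2.1.** If $\Lambda^*=\emptyset$, case (i) is impossible, since a limit of $\lambda(r)$ would be a multiplier.

**Remark 2.2.** The proof uses only that $F$ is analytic in the variables confined to $X$ and polynomial in the others. It therefore applies to any curve of nonsingular solutions of such a system $F(z)=rb$, with $b\ne0$ and $x(r)\to x^*$. This includes formulations with slack variables or equality constraints.

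### 2.3. Analysis of the primal formulation

For the primal method, the symmetry can be read on the program itself.

**Definition 2.2.** Program (1) has a *homogeneous model* along the trajectory if there are an orthogonal matrix $Q$, rational numbers $w_j,d_i\ge0$ and a point $u^*\in\mathbb R^n$ with the following properties:

(1) $x(r)=x^*+Qr^wu(r)$, where $u(r)\to u^*$;

(2) uniformly for $u$ near $u^*$,

$$\frac{f(x^*+Qr^wu)-f(x^*)}{r}\to f_0(u),\qquad \frac{g_i(x^*+Qr^wu)}{r^{d_i}}\to g_{0i}(u);$$

(3) $g_{0i}(u^*)<0$ for all $i$, and $\psi_0=f_0-\sum_i\log(-g_{0i})$ has zero gradient and a positive definite Hessian at $u^*$.

When all weights are positive, $f_0$ and $g_{0i}$ are polynomials. They consist of the terms of weighted degree $1$ and $d_i$ in the Taylor series of $f-f(x^*)$ and $g_i$, which have no terms of lower degree.

**Theorem 2.2.** *Under **H₁**, **H₂** and **H₃**, the following are equivalent. Each of* (b), (c), (d) *means that there are $\beta,M>0$ such that, for all small $r$, we have $\mathcal E_r(\beta)\subset\Omega$ and the stated property holds at every $x\in\mathcal E_r(\beta)$.*

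(a) *The program has a homogeneous model along the trajectory.*

(b) *$\nabla^2\psi_r(x)$ is positive definite, and $|D^3\psi_r(x)[h,h,h]|\le M\,(h^T\nabla^2\psi_r(x)h)^{3/2}$ for all $h$.*

(c) *$\nabla^2\psi_r(x)$ is nonsingular, and the Newton iterate $x^+$ for $\psi_r$ satisfies $\|x^+-x(r)\|_r\le M\|x-x(r)\|_r^2$.*

(d) *$|\phi(r,x)-\phi(r,x(r))|\le Mr$.*

*Proof.* Put $A(r)=H(r)^{-1/2}$ and

$$\Psi_r(v)=\psi_r(x(r)+A(r)v)-\psi_r(x(r)).$$

Then $\nabla\Psi_r(0)=0$ and $\nabla^2\Psi_r(0)=I$. Property (d) says that $|\Psi_r|\le M$ on $\beta\mathbb B$.

**(a) implies (b) and (c).** By Lemma 1.1, the function $u\mapsto\psi_r(x^*+Qr^wu)$, minus a constant depending on $r$, converges near $u^*$ to $\psi_0$ with all its derivatives. On a small fixed ball, its Hessians are uniformly positive definite and its derivatives of order at most three are uniformly bounded. Properties (b) and (c) follow, since both are affine invariant.

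**(b) implies (d).** For $|v|=1$, let $\varphi(t)=\Psi_r(tv)$. Then $\varphi''(0)=1$, and the derivative of $(\varphi'')^{-1/2}$ is at most $M/2$ in absolute value. Hence $\varphi''(t)\le4$ for $|t|\le\min(\beta,1/M)$, and

$$0\le\Psi_r(v)\le2|v|^2\qquad\text{for }|v|\le\min(\beta,1/M). \tag{9}$$

**(c) implies (d).** We may assume that $\beta\le1/(3M)$. Apply Lemma 1.3 to $G=\nabla\Psi_r$, starting from $|v_0|<\beta$. The derivative of $e^tv(t)$ is $e^tN(v(t))$, whose length is at most $Me^{-t/3}|v_0|^2$. Therefore $|e^tv(t)|\le2|v_0|$. For fixed $r$ and $t\to\infty$,

$$\nabla\Psi_r(v_0)=e^t\nabla\Psi_r(v(t))=e^t\big(v(t)+o(|v(t)|)\big).$$

Thus $|\nabla\Psi_r(v_0)|\le2|v_0|$, and $|\Psi_r|\le\beta^2$ on $\beta\mathbb B$.

**(d) implies (a).** Write $r=s^q$, with $q$ chosen so that $x(r)$ and $A(r)$ are Laurent series in $s$. Put

$$\tilde f(s,v)=\frac{f(x(r)+A(r)v)-f(x(r))}{r},\qquad \tilde g_i(s,v)=\frac{g_i(x(r)+A(r)v)}{g_i(x(r))}.$$

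By Lemma 1.1, $\tilde g_i=s^{-a_i}\Theta_i$. Here $a_i\ge0$, because $\tilde g_i(s,0)=1$. Likewise $\tilde f=s^{-a_0}\Theta_0$, unless $\tilde f\equiv0$. Fix a small $v$ at which none of the functions $\Theta_i(0,\cdot)$ vanishes. Then

$$\Psi_r(v)=\tilde f(s,v)+\Big(\sum_{i=1}^ma_i\Big)\log s+O(1). \tag{10}$$

A pole cannot cancel a logarithm. So (d) forces $\tilde f$ to have no pole, and then $a_1=\dots=a_m=0$. Hence $\tilde f$ and the $\tilde g_i$ are analytic near $(0,0)$, with $\tilde g_i(0,0)=1$.

Up to a term independent of $v$,

$$\psi_{\tau r}(x(r)+A(r)v)=\tau^{-1}\tilde f(s,v)-\sum_i\log\tilde g_i(s,v).$$

The right side is analytic near $(s,\tau,v)=(0,1,0)$. At $(s,1,0)$ its gradient in $v$ is zero and its Hessian is $I$. The implicit function theorem gives an analytic stationary point $v(s,\tau)$ with $v(s,1)=0$. Nondegenerate stationary points continue uniquely, so $x(\tau r)=x(r)+A(r)v(s,\tau)$. Consequently, for some $\sigma<1$, all $\tau\in[\sigma,1]$ and all small $r$,

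$$\tfrac12H(r)\preceq H(\tau r)\preceq2H(r),\qquad\|x(\tau r)-x(r)\|_r\le1 .$$

Lemma 1.2(i), applied to $B=H^{1/2}$, now gives $\|h\|_r\asymp|r^{-w}Q^Th|$. We have $w\ge0$, since $\mathcal E_r(\beta)\subset X$. Lemma 1.2(ii) gives $x(r)=x^*+Qr^wu(r)$ with $u(r)\to u^*$. The definable matrix $T(r)=A(r)^{-1}Qr^w$ is bounded together with its inverse, so it tends to a nonsingular matrix $T_0$.

Substitute $v=T(r)(u-u(r))$, and use (4) together with $g_i(x(r))\sim-c_ir^{d_i}$. The limits in Definition 2.2 exist and are

$$f_0(u)=\sum_id_i+\tilde f(0,T_0(u-u^*)),\qquad g_{0i}(u)=-c_i\,\tilde g_i(0,T_0(u-u^*)).$$

Finally, $\nabla\psi_0(u^*)=0$ and $\nabla^2\psi_0(u^*)=T_0^TT_0$. □

### 2.4. Consequences

Hypotheses **H₁**–**H₃** remain in force. A homogeneous model describes the trajectory, its multipliers and the ill conditioning of its Hessian.

**Corollary 2.1.** *Suppose that the program has a homogeneous model, and let $q$ be a common denominator of the weights $w_j$.*

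(i) *System* (3) *is weighted regular, and the iterates of Theorem 2.1 can be kept in $\{g<0,\ \lambda>0\}$.*

(ii) *The scaled Hessian $r^wQ^TH(r)Qr^w$ has a positive definite limit.*

(iii) *$x(r)$ is analytic in $r^{1/q}$ at $0$, and $\lambda_i(r)\asymp r^{1-d_i}$.*

(iv) *If all $w_j\ge1$, then $x(r)$ is differentiable at $0$. If all $w_j$ are positive multiples of $\frac12$, it is differentiable at $0$ if and only if $u_j^*=0$ whenever $w_j=\frac12$.*

*Proof.* Apply Lemma 1.1 with $s=r^{1/q}$. It shows that each $qd_i$ is an integer and that the rescaled functions are analytic in $(s,u)$. This gives (ii). By the implicit function theorem, $u(r)$ is analytic in $s$, which gives (iii) and (iv).

For (i), put $\lambda_i=r^{1-d_i}\mu_i$. Multiply the first block of (3) by $r^{-1}r^wQ^T$ and the second by $r^{-1}$. The result converges to the primal-dual map of $(f_0,g_0)$. Its Jacobian is nonsingular at $u=u^*$, $\mu_i=-1/g_{0i}(u^*)$, and near this point $g_0<0$ and $\mu>0$. □

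**Example 2.1.** Under the hypotheses of Fiacco and McCormick, take weight $1$ on the span of the active gradients and weight $\frac12$ on its orthogonal complement, with coordinates $u_T$. In the variables $u_T$ and $t_i=-g_{0i}(u)$, up to a constant,

$$\psi_0=\sum_{i\text{ active}}(\lambda_i^*t_i-\log t_i)+\tfrac12u_T^T\,\nabla^2_xL(x^*,\lambda^*)\,u_T,$$

where $L$ is the Lagrangian. This function has a nondegenerate minimizer with $u_T=0$. Corollary 2.1(iv) therefore recovers the classical differentiability theorem for analytic data.

Example 0.1 of [6], where $\Lambda^*=\emptyset$, is covered in the same way. Its weights are $(1,3,1,5,\frac12)$, and $u^*=(16,\,2048,\,1,\,524288,\,0)$. □

For the standard convex classes, the model exists however degenerate the solution is.

**Corollary 2.2.** *Consider a program with convex quadratic objective and constraints, or a linear semidefinite program with constraint $S(x)\succeq0$ and $g=-\det S$. If it is strictly feasible and its feasible set is bounded, it has a homogeneous model along its central path.*

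*Proof.* On the interior of the feasible set, $\psi_r$ is self-concordant with $M=2$ and has a positive definite Hessian. Its Dikin ellipsoids of radius less than $1$ are strictly feasible [16]. The path is bounded and semialgebraic, so it converges. Take $X$ large enough to contain the feasible set. Then (b) holds. □

For a linear objective, feasibility of the Dikin ellipsoids alone can force self-concordance.

**Corollary 2.3.** *Suppose that $f$ is linear and that $x(r)$ minimizes $\phi(r,\cdot)$ on $\Omega$. Then* (a)–(d) *hold if and only if $\mathcal E_r(\beta)\subset\Omega$ for some $\beta>0$ and all small $r$.*

*Proof.* Only sufficiency needs proof. Differentiating the stationarity condition gives $H(r)x'(r)=\nabla f/r^2$. Hence $|A(r)\nabla f/r|^2=\nabla f^Tx'(r)$, which is bounded by (4). So $\tilde f$ is bounded in (10). Since $\Psi_r\ge0$, all the $a_i$ with $i\ge1$ vanish. The rest of the proof that (d) implies (a) is unchanged. □

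Finally, we determine when the property depends on the choice of variables. Take $x^*=0$, $Q=I$ and $w_1\le\dots\le w_n$.

**Corollary 2.4.** *Suppose that the program has a homogeneous model.*

(i) *If $w_n\le2w_1$, it still has one after any analytic change of variables near $x^*$.*

(ii) *If $w_n>2w_1$, it has none after the change $x=y+\alpha y_1^2e_n$, for any $\alpha\ne0$.*

(iii) *The second case occurs whenever $r\lambda_i(r)\to\infty$ for some $i$ with $\nabla g_i(x^*)\ne0$.*

*Proof.* Let $x=\Phi(y)$. At a stationary point the Hessian transforms as a quadratic form. The new Dikin ellipsoid of radius $\beta'$ therefore consists of the points $y(r)+D\Phi(y(r))^{-1}h$ with $\|h\|_r\le\beta'$. Their images under $\Phi$ are $x(r)+h+O(|h|^2)$.

(i) The remainder has local norm $O(\beta'^2r^{2w_1-w_n})=O(\beta'^2)$. For small $\beta'$ the images lie in $\mathcal E_r(\beta)$, so (d) is preserved.

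(ii) Take $h=\xi r^{w_n/2}e_1$, with $\xi\ne0$ small and fixed. Then $\|h\|_r\to0$. The image is $x(r)+h+\alpha\xi^2r^{w_n}e_n$, and its $u$ coordinates tend to $u^*+\alpha\xi^2e_n$. The increase of $\psi_r$ thus has a positive limit. This contradicts (9) for the new program.

(iii) Here $d_i>2$. The vector $r^{-d_i}r^w\nabla g_i(x(r))$ is bounded, so $w_n\ge d_i>2$. By (4), $f(x(r))-f(x^*)\asymp r$. Since $x(r)=O(r^{w_1})$, this gives $w_1\le1$. □

## 3. Conclusion

For analytic programs and nondegenerate trajectories, linear path following in the sense of Definition 0.1 has an exact criterion: the primal-dual system must be weighted regular. The criterion allows diverging multipliers, and when it fails the cost jumps from $\log(1/\varepsilon)$ to a power of $1/\varepsilon$. In the primal formulation, the corresponding symmetry of the program is equivalent to self-concordance near a trajectory of minimizers.

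Orthogonal transformation followed by scaling, in the spirit of [2, 5, 6], thus describes every case in which these Newton regions remain large enough. Corollary 2.4 shows that the primal property is fragile once the multiplier of a constraint with nonzero gradient grows faster than $1/r$.

The lower bound of Theorem 2.1 concerns admissible reductions. It does not restrict extrapolation or damped steps taken outside Newton balls, and we prove a lower bound for all feasible line search methods only in Example 0.1. It remains open to characterize the programs on which some such method converges linearly, and to treat data of finite smoothness.

## Appendix A1: Proofs of the lemmas of Section 2.1

*Proof of Lemma 2.1.* Write $G=F_{r,A}$. By affine invariance, the Newton map in the variable $v$ is

$$v-DG(v)^{-1}G(v)=DG(v)^{-1}\int_0^1\big(DG(v)-DG(tv)\big)v\,dt .$$

By (5), its length is at most $\frac76\cdot\frac27|v|=\frac13|v|$. So $z(r)+A\mathbb B$ is a Newton ball.

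For $|y|\le\frac67$, the map $v\mapsto v-G(v)+y$ is a contraction of $\mathbb B$ with constant $\frac17$. Its fixed point $v(y)$ depends continuously on $y$ and satisfies $|v(y)|\le\frac76|y|$.

Take $y=(\rho-r)A^{-1}z'(r)$. Then $z(r)+Av(y)$ solves $F(z)=\rho b$. On the interval of values $\rho\in\,]0,\bar r]$ with $|y|\le\frac67$, the set where this solution equals $z(\rho)$ contains $r$ and is closed. It is open by the inverse function theorem, so it is the whole interval. This proves (i).

Statement (ii) is (i) applied at $r'$.

For (iii), choose a flat $A$ with $r|A^{-1}z'(r)|<\frac12$. The solution above is then defined and continuous for all $\rho\in[0,r]$. It stays in $z(r)+A\mathbb B$, where $DF$ is nonsingular. □

*Proof of Lemma 2.2.* Let $\mathcal B$ be a Newton ball at a value $\rho$, with norm $\|\cdot\|$. By John's theorem [11], there is a nonsingular matrix $A$ with

$$A\mathbb B\subset\{h:\|h\|\le1\}\subset\sqrt\nu\,A\mathbb B.$$

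Put $\ell(t)=\max_{|v|\le t}|F_{\rho,A}(v)|$ for $0<t\le1$.

Start the flow of Lemma 1.3 at an interior point $z$ of $\mathcal B$, and run it for the time $T$ given by $e^{-2T/3}=t/\sqrt\nu$. It ends in $z(\rho)+tA\mathbb B$, and it multiplies $F-\rho b$ by $e^{-T}$. By continuity, for all $z\in\mathcal B$,

$$(t/\sqrt\nu)^{3/2}\,\big|A^{-1}J(\rho)^{-1}(F(z)-\rho b)\big|\le\ell(t). \tag{11}$$

In particular, the pair $(\rho,A)$ has the definable property

$$z(\rho)+A\mathbb B\subset U,\qquad \ell(t)\ge(t/\sqrt\nu)^{3/2}\ell(1)\quad\text{for all }0<t\le1. \tag{12}$$

*Claim.* There is $\beta\in\,]0,\min(1,\bar r)[$ such that $\beta A$ is flat at $\rho$ whenever $\rho\le\beta$, $A$ is nonsingular and (12) holds.

Suppose not. Select definably, for each small $\beta$, a pair $(\rho(\beta),A(\beta))$ that violates the claim, and write $\beta=s^q$ for a suitable $q$. Since $\rho(\beta)\to0$, Lemma 1.1 gives

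$$F_{\rho,A}(v)=s^{-a}\Theta(s,v),\qquad\Theta(0,\cdot)\not\equiv0.$$

Fix a small $v_0$ with $\Theta(0,v_0)\ne0$. In (12), use $\ell(1)\ge|F_{\rho,A}(v_0)|$, multiply by $s^a$ and let $s\to0$. For all small $t$ we get

$$\max_{|v|\le t}|\Theta(0,v)|\ge(t/\sqrt\nu)^{3/2}\,|\Theta(0,v_0)| .$$

On the other hand, $\Theta(s,0)=0$ and $D_v\Theta(s,0)=s^aI$. If $a>0$, the left side is therefore $O(t^2)$, which is impossible. Hence $F_{\rho,A}(v)$ is analytic in $(s,v)$ near the origin, and $|DF_{\rho,A}(v)-I|=O(|v|)$ uniformly in $s$. Since

$$DF_{\rho,\beta A}(v)=DF_{\rho,A}(\beta v),$$

the matrix $\beta A$ is flat for small $\beta$. This contradiction proves the claim.

Now let $r_1=\beta$, and consider an admissible reduction from $r$ to $r'\le r_1$. Apply (11) with $\rho=r'$, $z=z(r)$ and $t=\beta$. Flatness of $\beta A$ gives $\ell(\beta)\le\frac87\beta$, so

$$(\beta/\sqrt\nu)^{3/2}(r-r')\,|A^{-1}z'(r')|\le\tfrac87\beta .$$

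It also gives $r'\delta(r')\ge\beta/|A^{-1}z'(r')|$. The lemma follows with $C=\frac87(\sqrt\nu/\beta)^{3/2}$. □

## Appendix A2: A bent cusp

We prove the assertions of Example 0.1. Put $e=x_2-\alpha x_1^2$ and $h=x_1^p$, so that $g=e^2-h$. In the variables $(x_1,e)$, the barrier function has the nondegenerate minimizer $(pr,0)$. Thus **H₁**–**H₃** hold.

If $\alpha=0$, the program is its own homogeneous model, with weights $(1,p/2)$. Corollary 2.1, Theorem 2.1 and Remark 2.1 give $K(\varepsilon)\asymp\log(1/\varepsilon)$.

Let $\alpha\ne0$ and $\omega=r^{(p-4)/2}$. By (6), it suffices to prove that $\delta(r)\asymp\omega$.

**Lower bound on $\delta$.** Use the affine coordinates $(\xi,\zeta,\mu)$ defined by

$$x_1=r(p+\xi),\qquad x_2=\alpha r^2(p^2+2p\xi)+r^{p/2}\zeta,\qquad\lambda=r^{1-p}\mu.$$

With $S(a,b)=(b-\alpha a^2)^2$, we have

$$\hat g:=g/r^p=\omega^2S(\xi/\omega,\zeta/\omega)-(p+\xi)^p.$$

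Up to a nonsingular linear transformation of the equations, $F$ becomes $\big(\nabla_{\xi,\zeta}(\xi+\mu\hat g),\,-\mu\hat g\big)$. At the point $z(r)=(0,0,p^{-p})$, its Jacobian is nonsingular and independent of $r$. On the ball of radius $\eta\omega$ about this point, the Jacobian changes by $O(\eta)$, uniformly in $r$. So (5) holds on this ball for a small fixed $\eta$.

In these coordinates $rz'(r)=(p,\,0,\,(1-p)p^{-p})$, which is bounded. Hence $\delta(r)\ge c\,\omega$.

**Upper bound on $\delta$.** In the basis $(1,2\alpha x_1)$, $(0,1)$,

$$\nabla g=(-h',\,2e),\qquad\nabla^2g=\operatorname{diag}(-h''-4\alpha e,\ 2).$$

It follows that

$$|\det DF|=2\lambda^2|E|,\qquad E=(h''+4\alpha e)(e^2+h)-h'^2 .$$

On the trajectory, $E=h''h-h'^2=-px_1^{2p-2}$.

Let $t=\min\{\delta(r)/2,\ 1/(2p)\}$. The point $z(r)+t\,rz'(r)$ lies in $z(r)+A\mathbb B$ for some flat $A$. At this point

$$x_1\asymp r,\qquad\lambda\asymp\lambda(r),\qquad\alpha e=-\alpha^2p^2t^2r^2.$$

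By (5), $|\det DF|\le(8/7)^3|\det J(r)|$ there, so $|E|=O(r^{2p-2})$.

If $h''+4\alpha e\ge0$, then $t^2=O(r^{p-4})$ directly. Otherwise

$$E\le(h''+4\alpha e)h-h'^2\le4\alpha eh<0,$$

so $t^2r^{p+2}=O(r^{2p-2})$. In both cases $t=O(\omega)$. Since $\omega\to0$, this gives $\delta(r)=O(\omega)$.

**Feasible segments.** Feasibility means that $x_1\ge0$ and $|e|\le x_1^{p/2}$. Consider a feasible segment whose endpoints have first coordinates $a\le b$. The value of $e$ at its midpoint differs from the mean of the two endpoint values by $\alpha(b-a)^2/4$. Therefore

$$|\alpha|(b-a)^2\le8b^{p/2}.$$

Since $p>4$, there is $b_0>0$ such that $b\le b_0$ implies $a\ge b/2$, and then $\int_a^bt^{-p/4}\,dt=O(1)$.

Take a feasible polygonal path from a fixed strictly feasible point to $\{x_1\le\varepsilon\}$. Decrease $b_0$, if necessary, below the first coordinate of the starting point. The parts of the segments that lie in $\{x_1\le b_0\}$ have projections on the $x_1$ axis covering $[\varepsilon,b_0]$. Their number is therefore at least a constant multiple of

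$$\int_\varepsilon^{b_0}t^{-p/4}\,dt\asymp\varepsilon^{-(p-4)/4}.$$

This completes the proof. □
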